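# A short proof of asymptotic normality for sieve and penalized estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Shen (1997), on the asymptotic normality of smooth functionals of approximate sieve estimates. One chain of inequalities gives both the linear expansion of the estimate and a rate of convergence, and the classical central limit theorem finishes the argument. The proof needs only upper bounds in Shen's regularity conditions, and it does not use his bound on the norm of the sieve approximation error. Like the original proof, it uses the condition on the expected criterion at the true parameter whenever the estimate takes that value. With that point excluded, as it is in the printed condition, we determine exactly when the conclusion holds. The same argument covers penalized estimates when the penalty is convex and its coefficient is small.

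*AMS subject classifications.* Primary 62G05; secondary 62G20.

*Key words and phrases.* Asymptotic normality, sieves, convex penalties, Riesz representer, substitution estimates.

## 1. Introduction.

Consider independent observations $Y_1,\ldots,Y_n$ with a common distribution, and a parameter $\theta_0$ of that distribution lying in a possibly infinite-dimensional set $\Theta$. An estimate $\hat\theta_n$ is obtained by approximately maximizing a criterion $L_n(\theta)=n^{-1}\sum_{i=1}^n l(\theta,Y_i)$ over a sieve $\Theta_n$. A real functional $f(\theta_0)$ is then estimated by $f(\hat\theta_n)$.

Theorem 1 of Shen (1997) gives conditions under which $n^{1/2}(f(\hat\theta_n)-f(\theta_0))$ has a normal limit. The sieve need not be linear or convex, the estimate may lie on its boundary, and no score equation is required. Shen moves $\hat\theta_n$ a short distance toward $\theta_0\pm v^*$, where $v^*$ represents the derivative of $f$. He projects the resulting point into the sieve and compares the two values of $L_n$.

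This method was extended to dependent data by Chen and Shen (1998). It has since been adapted by Qiu, Luedtke and Carone (2021), by Shen, Jiang, Sakhanenko and Lu (2023) and by Ballarin, Gonon and Grigoryeva (2026, Appendix E.3). Streamlined arguments exist under different hypotheses. One can translate the estimate along a sieve approximation of $v^*$ [Chen (2007); Chen, Liao and Sun (2014)], or use the score equations of a linear sieve [van der Laan et al. (2025)]. For an exact maximizer of a differentiable likelihood over a convex set, one can use a variational inequality [Nickl (2007); Söhl (2015)]. Each of these devices needs structure that Shen's theorem does not assume.

The proof given here keeps Shen's perturbation and the generality of his theorem. It rests on the observation that the projected point cancels when three of his conditions are added. What remains is a quadratic function evaluated at two points of a line segment. The distance from the perturbed point to the sieve therefore never has to be estimated, and the hypothesis that controls this distance can be deleted. Example 1 shows that the resulting theorem is strictly more general.

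Two details of the original statements need care. First, Shen's Condition B is printed for $\theta\ne\theta_0$, although his proof applies it at $\hat\theta_n$ without exception. We impose it in the form in which it is used. The literal statement has a degenerate counterexample (Example 2), and Corollary 1 proves it in every case in which it is true. Second, the condition on the penalty in his companion Theorem 2 is insufficient (Example 3). We prove that theorem for convex penalties.

Section 2 fixes the notation, and Section 3 presents the three examples. The theorems are stated in Section 4 and compared with earlier arguments in Section 5. Section 6 verifies the examples. The proofs of the theorems are in Section 7 and depend only on Sections 2 and 4.

## 2. Estimation methods.

Let $V$ be a real inner product space containing $\Theta-\theta_0$, every $\Theta_n-\theta_0$ and a fixed vector $v^*$. Probabilities and expectations are taken under the true distribution. Write

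$$l(\theta,y)-l(\theta_0,y)=l'_{\theta_0}[\theta-\theta_0,y]+r[\theta-\theta_0,y],$$

where $l'_{\theta_0}$ is the pathwise derivative of the criterion and all terms are integrable. As in Shen (1997), the centered derivative $l'_{\theta_0}[h,y]-\mathrm E\,l'_{\theta_0}[h,Y]$ is defined and linear for $h\in V$. No other property of the derivative is needed.

With $\nu_n(g)=n^{-1/2}\sum_{i=1}^n(g(Y_i)-\mathrm Eg(Y))$, put

$$Z_n(h)=n^{-1/2}\nu_n(l'_{\theta_0}[h,\cdot]),\qquad R_n(\theta)=n^{-1/2}\nu_n(r[\theta-\theta_0,\cdot]),$$

and let $K(\theta)=\mathrm E\,(l(\theta_0,Y)-l(\theta,Y))$. Then $Z_n$ is linear. Separating the mean of the criterion difference from its centered part gives

$$L_n(\theta)=L_n(\theta_0)-K(\theta)+Z_n(\theta-\theta_0)+R_n(\theta).\tag{2.1}$$

Throughout, $\varepsilon_n$ is a positive sequence with $\varepsilon_n=o(n^{-1/2})$.

2.1. *Sieve estimates.* An approximate sieve estimate [Grenander (1981); Shen (1997)] is an estimate $\hat\theta_n\in\Theta_n$ with

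$$L_n(\hat\theta_n)\ge\sup_{\theta\in\Theta_n}L_n(\theta)-O(\varepsilon_n^2).\tag{2.2}$$

We write $P_n$ for a projection into $\Theta_n$. Any map with values in $\Theta_n$ is allowed.

2.2. *Penalized estimates.* Given a nonnegative penalty $J$ and a coefficient $\lambda_n>0$, an approximate penalized estimate is an estimate $\hat\theta_n\in\Theta$ with

$$L_n(\hat\theta_n)-\lambda_nJ(\hat\theta_n)\ge\sup_{\theta\in\Theta}\,[L_n(\theta)-\lambda_nJ(\theta)]-O(\varepsilon_n^2).\tag{2.3}$$

## 3. Three examples concerning the hypotheses.

In these examples $\theta_0=0$, the estimate is an exact maximizer and $f(\theta)=\langle\theta,v^*\rangle$. The conditions referred to are stated in Section 4.

EXAMPLE 1 (A slowly approximated representer). Let $Y$ be a sequence of independent $N(0,1)$ variables, and let $v^*=(1,1/2,1/3,\ldots)$. Take $\Theta=V$ to be the subspace of $\ell_2$ spanned by $v^*$ and the finitely supported sequences. The criterion is the Gaussian log-likelihood ratio $l(\theta,y)=\sum_j\theta_jy_j-\frac12\|\theta\|^2$. The sieve consists of the sequences that vanish after coordinate $d_n=\lceil n^{1/4}\rceil$.

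PROPOSITION 1. *Theorem 1 below applies to Example 1. Shen's approximation condition (4.5) fails there for every choice of $P_n$, of $\varepsilon_n=o(n^{-1/2})$ and of $\delta_n$ with $\|\hat\theta_n\|=o_p(\delta_n)$.*

EXAMPLE 2 (An estimate that equals the true value). Let $Y\sim N(0,1)$, $\Theta=\mathbb R$, $v^*=1$ and $l(\theta,y)=\theta y-|\theta|^{3/2}$. The sieve is the lattice $n^{-3/4}\mathbb Z$, and $P_n$ selects a nearest lattice point.

PROPOSITION 2. *Example 2 satisfies the hypotheses of Theorem 1 of Shen (1997) if Condition B is imposed only for $\theta\ne\theta_0$. Yet $\mathrm P(\hat\theta_n=0)\to1$, so the asserted $N(0,1)$ limit fails.*

EXAMPLE 3 (A subadditive penalty). Let $Y\sim N(0,1)$, $\Theta=\mathbb R$, $v^*=1$ and $l(\theta,y)=\theta y-\theta^2/2$. Take $J(\theta)=I(\theta\ne0)$ and $\lambda_n=n^{-3/4}$. The resulting estimate is the familiar hard-thresholding, or Hodges, estimate [see Pötscher and Leeb (2009)].

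PROPOSITION 3. *Example 3 satisfies the hypotheses of Theorem 2 of Shen (1997). Yet $\mathrm P(\hat\theta_n=0)\to1$, so the asserted $N(0,1)$ limit fails.*

## 4. General results on asymptotic normality.

4.1. *Sieve estimates.* Let $N_n\subset\Theta_n$ be sets with $\mathrm P(\hat\theta_n\in N_n)\to1$. For $\theta\in N_n$ and $v\in\{v^*,-v^*\}$, Shen's perturbation is

$$\theta^*=(1-\varepsilon_n)\theta+\varepsilon_n(\theta_0+v).\tag{4.1}$$

The following bounds are uniform: the $O$ and $O_p$ terms depend neither on $\theta\in N_n$ nor on the sign of $v$.

CONDITION A (Stochastic equicontinuity).

$$R_n(\theta)-R_n(P_n\theta^*)\le O_p(\varepsilon_n^2).$$

CONDITION B (Expected criterion).

$$K(P_n\theta^*)-K(\theta)\le\tfrac12\big(\|\theta^*-\theta_0\|^2-\|\theta-\theta_0\|^2\big)+O(\varepsilon_n^2).$$

CONDITION C (Score of the approximation error).

$$Z_n(\theta^*-P_n\theta^*)\le O_p(\varepsilon_n^2).$$

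CONDITION D (Gradient).

$$Z_n(\theta-\theta_0)\le O_p(\varepsilon_n).$$

The smoothness assumption on the functional is that, for some $\omega>0$ and constants $u_n\ge0$,

$$|f(\theta)-f(\theta_0)-\langle\theta-\theta_0,v^*\rangle|\le u_n\|\theta-\theta_0\|^\omega\tag{4.2}$$

for all $\theta\in N_n$ in a fixed neighborhood of $\theta_0$. Thus $v^*$ is the Riesz representer of the derivative of $f$.

THEOREM 1 (Normality). *Let $\hat\theta_n$ satisfy (2.2), and let Conditions A–D hold. Then*

$$|Z_n(v^*)-\langle\hat\theta_n-\theta_0,v^*\rangle|+\|\hat\theta_n-\theta_0\|^2=O_p(\varepsilon_n).\tag{4.3}$$

*Suppose also that (4.2) holds, that $\|\hat\theta_n-\theta_0\|=o_p(\delta_n)$ with $u_n\delta_n^\omega=O(n^{-1/2})$, and that $\sigma^2=\operatorname{Var}(l'_{\theta_0}[v^*,Y])<\infty$. Then*

$$n^{1/2}(f(\hat\theta_n)-f(\theta_0))\to_d N(0,\sigma^2).\tag{4.4}$$

Shen's Theorem 1 is the case $N_n=\{\theta\in\Theta_n:\|\theta-\theta_0\|\le\delta_n\}$. His Conditions A, B and D and the second half of his Condition C give the four bounds above. The first half of his Condition C,

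$$\sup_{\{\theta\in\Theta_n:\,0<\|\theta-\theta_0\|\le\delta_n\}}\|\theta^*-P_n\theta^*\|=O(\delta_n^{-1}\varepsilon_n^2),\tag{4.5}$$

is not needed. The next result treats Condition B exactly as printed, with the center of the ball omitted.

COROLLARY 1. *Let $N_n=\{\theta\in\Theta_n:\|\theta-\theta_0\|\le\delta_n\}$. Assume all the hypotheses of Theorem 1, but require Condition B only for $\theta\ne\theta_0$. Then (4.4) holds if and only if $\sigma^2=0$ or $\mathrm P(\hat\theta_n=\theta_0)\to0$.*

REMARK 1. By (4.3), $\|\hat\theta_n-\theta_0\|=o_p(n^{-1/4})$. Hence, when $\omega\ge2$ and $u_n$ is bounded, the rate hypothesis of Theorem 1 holds automatically with $\delta_n=n^{-1/4}$.

REMARK 2. The bound (4.5) can still help in checking Condition B on the $\delta_n$-ball. Put $e=P_n\theta^*-\theta^*$. If $\|e\|=O(\delta_n^{-1}\varepsilon_n^2)$ uniformly and $\varepsilon_n=O(\delta_n)$, then

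$$\big|\,\|P_n\theta^*-\theta_0\|^2-\|\theta^*-\theta_0\|^2\big|\le2(\delta_n+\varepsilon_n\|v^*\|)\|e\|+\|e\|^2=O(\varepsilon_n^2).$$

In that case Condition B may be stated with either $\theta^*$ or $P_n\theta^*$ on its right-hand side.

4.2. *Penalized estimates.* Now take $\Theta_n=\Theta$, and let $N_n$ contain the penalized estimate with probability tending to 1. As in Shen (1997), assume that $\theta^*\in\Theta$ for $\theta\in N_n$ and both signs of $v$. We set $P_n\theta^*=\theta^*$, so that Condition C holds trivially.

CONDITION P (Penalty). The function $J:\theta_0+V\to[0,\infty]$ is convex, $J(\theta_0\pm v^*)<\infty$ and $\lambda_n=O(\varepsilon_n)$.

THEOREM 2 (Normality under a convex penalty). *In this setting, let $\hat\theta_n$ satisfy (2.3), and let Conditions A, B, D and P hold. Then (4.3) holds. Under the additional assumptions in the second part of Theorem 1, so does (4.4).*

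REMARK 3. Shen's Theorem 2 asks of the penalty only that $J(\theta_1+\theta_2)\le c(J(\theta_1)+J(\theta_2))$ near $\theta_0$, that $J(v^*)<\infty$ and that $\lambda_n=O(\varepsilon_n)$. By Proposition 3 this is not enough. His proof also uses a triangle inequality and homogeneity, which hold for the seminorm penalties of his examples. Such penalties are convex, as are their squares. His further assumption $\sup_{N_n}R_n=O_p(\varepsilon_n)$ is not needed in Theorem 2.

## 5. Discussion.

The proof is modeled on the quadratic criterion $Q_n(h)=Z_n(h)-\frac12\|h\|^2$. Its derivative at $h$ along the segment toward $v$ is $Z_n(v-h)-\langle h,v-h\rangle$. This derivative is nonpositive for both $v=v^*$ and $v=-v^*$ exactly when

$$|Z_n(v^*)-\langle h,v^*\rangle|+\|h\|^2\le Z_n(h).\tag{5.1}$$

This is the quadratic case of the variational inequality used by Nickl (2007) and Söhl (2015, Lemma 1). Conditions A, B and C add up to the statement that the gain in $Q_n$ from the unprojected step is at most the gain in $L_n$ from the projected step, plus $O_p(\varepsilon_n^2)$. An approximate maximizer over an arbitrary sieve therefore satisfies (5.1) up to $O_p(\varepsilon_n)$, and Condition D bounds the right-hand side.

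The original proof brings in the squared norm of the projected point [Shen (1997), display (9.3)] and must then remove the projection. That takes a further expansion of the square, a Cauchy–Schwarz bound, the rate $\delta_n$ and the hypothesis (4.5). It also checks that the perturbed estimate remains in the $\delta_n$-ball. None of these steps occurs below. For penalized estimates, the preliminary stochastic bound on $J(\hat\theta_n)$ disappears as well, because convexity makes this term enter with a favorable sign.

We do not revisit Shen's refinement for orthogonal sieves or his efficiency theory.

## 6. Verification of the examples.

In all three examples the remainder $r$ does not depend on $y$, so $R_n=0$. Also, (4.2) holds with $u_n=0$, and $\sigma^2=\|v^*\|^2$. Write $\bar Y$ for the sample mean, and let $N_n$ be the $\delta_n$-ball in $\Theta_n$.

EXAMPLE 1 (continued). Let $\pi_n$ denote truncation after coordinate $d_n$. Then $\hat\theta_n=\pi_n\bar Y$, and $n\|\hat\theta_n\|^2$ is chi-squared with $d_n$ degrees of freedom. Hence

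$$\|\hat\theta_n\|=(d_n/n)^{1/2}(1+o_p(1)).\tag{6.1}$$

The error $\tau_n=\|v^*-\pi_nv^*\|$ satisfies $(d_n+1)^{-1}\le\tau_n^2\le d_n^{-1}$. For $\theta\in\Theta_n$ we have $\theta^*-\pi_n\theta^*=\pm\varepsilon_n(v^*-\pi_nv^*)$.

Choose $P_n=\pi_n$, $\delta_n=n^{-1/4}$ and $\varepsilon_n=n^{-5/8}$. By (6.1), $\|\hat\theta_n\|=o_p(\delta_n)$. Condition B holds because $K(\theta)=\frac12\|\theta\|^2$ and truncation does not increase the norm. The left-hand side of Condition C does not depend on $\theta$, and it is centered normal with standard deviation $\varepsilon_n\tau_nn^{-1/2}\le\varepsilon_n^2$. The left-hand side of Condition D is at most $\delta_n\|\hat\theta_n\|=O_p(\varepsilon_n)$. Thus Theorem 1 applies.

For arbitrary $P_n$, $\varepsilon_n$ and $\delta_n$, we have $\|\theta^*-P_n\theta^*\|\ge\varepsilon_n\tau_n$. So (4.5) forces $\delta_n=O(\varepsilon_n/\tau_n)=o((d_n/n)^{1/2})$. By (6.1), this excludes $\|\hat\theta_n\|=o_p(\delta_n)$, which proves Proposition 1.

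EXAMPLE 2 (continued). If $|\bar Y|<n^{-3/8}$, then $L_n(\theta)=\theta\bar Y-|\theta|^{3/2}$ is negative at every nonzero lattice point. Hence $\mathrm P(\hat\theta_n=0)\to1$, and $|\hat\theta_n|=o_p(\delta_n)$ for every positive sequence $\delta_n$.

Take $\varepsilon_n=n^{-3/4}$ and $\delta_n=\varepsilon_n/2$. Then $N_n=\{0\}$ and $P_n\theta^*=\theta^*=\pm\varepsilon_n$. The left-hand sides of Conditions A, C and D vanish. The printed Condition B and (4.5) concern only nonzero points of $N_n$, so they hold vacuously. This proves Proposition 2.

EXAMPLE 3 (continued). Almost surely $\hat\theta_n=\bar Y\,I(\bar Y^2>2\lambda_n)$, so $\mathrm P(\hat\theta_n\ne0)=\mathrm P(\chi^2_1>2n^{1/4})\to0$.

Take $\varepsilon_n=n^{-3/4}$. Use the absolute value for both norms in Shen's Theorem 2, and $\delta_n=n^{-1/4}$ for both radii. Condition B holds with equality and no error term, since $K(\theta)=\theta^2/2$. The supremum in Condition D is $\delta_n|\bar Y|=O_p(\varepsilon_n)$. The requirements listed in Remark 3 hold with $c=1$. This proves Proposition 3.

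## 7. Technical proofs.

PROOF OF THEOREM 1. We work on the event $\{\hat\theta_n\in N_n\}$, with $n$ so large that $\varepsilon_n\le1/2$. Put $h=\hat\theta_n-\theta_0$, and choose $v=\pm v^*$ so that

$$T:=Z_n(v)-\langle h,v\rangle=|Z_n(v^*)-\langle h,v^*\rangle|.$$

The sign may depend on the data because the conditions are uniform in it. Let $\theta^*$ be the perturbation (4.1) of $\hat\theta_n$, so that $\theta^*-\hat\theta_n=\varepsilon_n(v-h)$. Using in turn (2.2), (2.1) and Conditions A–C, we get

$$
\begin{aligned}
-O(\varepsilon_n^2)&\le L_n(\hat\theta_n)-L_n(P_n\theta^*)\\
&=[K(P_n\theta^*)-K(\hat\theta_n)]-\varepsilon_nZ_n(v-h)+Z_n(\theta^*-P_n\theta^*)+[R_n(\hat\theta_n)-R_n(P_n\theta^*)]\\
&\le\tfrac12\big(\|h+\varepsilon_n(v-h)\|^2-\|h\|^2\big)-\varepsilon_nZ_n(v-h)+O_p(\varepsilon_n^2)\\
&=\varepsilon_n\big(Z_n(h)-T-\|h\|^2\big)+\tfrac12\varepsilon_n^2\|v-h\|^2+O_p(\varepsilon_n^2).
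\end{aligned}\tag{7.1}
$$

Divide by $\varepsilon_n$. Since $\frac12\|v-h\|^2\le\|v^*\|^2+\|h\|^2$, Condition D gives $T+(1-\varepsilon_n)\|h\|^2\le O_p(\varepsilon_n)$. This proves (4.3).

In particular $\|h\|\to0$ in probability, so (4.2) applies at $\hat\theta_n$ with probability tending to 1. It gives

$$|f(\hat\theta_n)-f(\theta_0)-Z_n(v^*)|\le T+u_n\|h\|^\omega=o_p(n^{-1/2}).\tag{7.2}$$

Finally, $Z_n(v^*)$ is an average of $n$ independent, identically distributed variables with mean 0 and variance $\sigma^2$. The central limit theorem yields (4.4). □

PROOF OF COROLLARY 1. The preceding proof uses Condition B only at $\hat\theta_n$, so (7.2) remains valid on the event $\{\hat\theta_n\ne\theta_0\}$. On the complementary event $f(\hat\theta_n)=f(\theta_0)$. Hence

$$n^{1/2}(f(\hat\theta_n)-f(\theta_0))=n^{1/2}Z_n(v^*)\,I(\hat\theta_n\ne\theta_0)+o_p(1).$$

This gives (4.4) if $\sigma^2=0$ or if $\mathrm P(\hat\theta_n=\theta_0)\to0$. Conversely, if (4.4) holds with $\sigma^2>0$, then the limit has no atom at 0, so $\mathrm P(\hat\theta_n=\theta_0)\le\mathrm P(f(\hat\theta_n)=f(\theta_0))\to0$. □

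PROOF OF THEOREM 2. The proof of Theorem 1 uses (2.2) only in the first line of (7.1), so it suffices to recover that line. Condition P implies $J(\theta_0)<\infty$, and then $J(\hat\theta_n)<\infty$ by (2.3). Since $J$ is convex and nonnegative,

$$J(\theta^*)-J(\hat\theta_n)\le\varepsilon_n\big(J(\theta_0+v)-J(\hat\theta_n)\big)\le\varepsilon_nJ(\theta_0+v).$$

Therefore (2.3) and $\lambda_n=O(\varepsilon_n)$ give

$$L_n(\hat\theta_n)-L_n(\theta^*)\ge-\lambda_n\varepsilon_nJ(\theta_0+v)-O(\varepsilon_n^2)=-O(\varepsilon_n^2).\qquad\square$$
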